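\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{ex}{Example}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Cor}{\mathcal{C}}

\title{A Jury Theorem for Elections:\\ When Voting by Agreement Selects the Most Competent Representative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model of Magdon-Ismail and Xia, representative democracy beats a referendum because each group is assumed able to pick a competent member. We ask whether an election can do this when nobody observes competence or the truth. There are $n$ citizens with noisy opinions on $d$ binary issues. Each district draws $k$ candidates by lot, and everyone votes sincerely for the candidate with whom she agrees on the most issues. We prove the following.
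\begin{enumerate}
\item Suppose competence rises smoothly with one ability parameter, from below $\frac12$ to above $\frac12$. If the median citizen's competence, in a weighted average over the issues, exceeds $\frac12$ by a constant, then plurality with runoff elects the ablest candidate, except with probability $4e^{-\Omega(k)}+O(k/\sqrt d)$. For $d$ above a constant, districts of constant size then decide every issue correctly with probability $1-de^{-\Omega(n)}$, including the issues that a referendum gets wrong.
\item No procedure that sees only opinions succeeds on a strictly larger set of these populations. When all citizens stand, the selection error is optimal up to the constants. Condorcet-consistent elections can fail on the same populations.
\item Suppose there are several topics, the competence vectors have a density bounded above and below on a convex body, and the best type is better than chance and at least as good as every other type on each topic. With many candidates and enough issues, the plurality winner converges to the best type if and only if no other type is the favorite of a positive fraction of citizens. This can hold when average competence is far below $\frac12$ on every issue.
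\end{enumerate}
\end{abstract}

\section{Introduction}

Consider a population that must settle a long list of yes-or-no questions, each of which has a correct answer. One question in ten is easy. The others are slightly misleading, and the typical citizen answers them correctly about $48\%$ of the time. Some citizens are much abler than the typical one and some much less able, but nobody knows who they are. By the Condorcet Jury Theorem~\cite{Condorcet}, a large referendum gets nine questions in ten wrong.

Magdon-Ismail and Xia~\cite{MX} showed how representation can repair this. Split the population into groups, let each group send its most competent member, and let the representatives vote. They call this selection the \textsc{max} process, or the \textsc{max-sum} process when there are several issues, and they show that groups of bounded size are then optimal if the cost of voting is fixed. Their analysis takes as given that a group can recognize competence, at least noisily.

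The case for representation rests on this assumption, and there is an old objection to it. Citizens who are wrong about an issue will think that a candidate who is right about it is mistaken. They will vote for people who share their views, and the legislature will repeat their errors. This leads to two questions.

\medskip
\noindent{\bf Key questions.}
\begin{enumerate}
\item Can citizens who simply vote for the candidate they agree with elect representatives who are right where the citizens are wrong?
\item If so, which voting rules achieve this, and what replaces Condorcet's condition that competence exceed $\frac12$?
\end{enumerate}

We show that the objection is valid for Condorcet-consistent rules, but that two of the most common rules in practice can escape it. In the population above, once ability is modeled as in Example~\ref{ex:rasch} and the numbers are large enough, ordinary two-round elections give a legislature that is right on every question. The elections use the same opinions as the referendum and no other information.

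\subsection{Our Contributions}

We use the multi-issue model of~\cite{MX} and replace the selection process by an election. A district has $K$ citizens, of whom $k$ are candidates. Each citizen prefers the candidate who agrees with her on more of the $d$ issues, and votes sincerely.

We first study populations ordered by a single ability. Competence on each issue is an arbitrary smooth increasing function of ability. The ablest citizens are better than chance and the least able are worse.

\medskip
\noindent{\bf Theorem~\ref{thm:main} and Corollary~\ref{cor:main} (jury theorem for elections, informal).}
In such a population, suppose the median citizen's weighted average competence over the issues exceeds $\frac12$ by a constant. Then the two-round election chooses exactly the ablest candidate, except with probability $4e^{-\Omega(k)}+O(k/\sqrt d)$. If the ablest citizens are better than chance on every issue and $d$ exceeds a constant, then districts of constant size decide all issues correctly with probability $1-de^{-\Omega(n)}$. On the other side of the threshold the election chooses the least able candidate.
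\medskip

A referendum needs Condorcet's condition on each issue separately, whereas the election needs it only once, on average. Under that condition the \textsc{max-sum} process is a consequence of sincere voting.

The reason is vote splitting. Citizens who lean to the truth on most issues all have the same favorite, the ablest candidate. Citizens who lean away from it all favor the least able. Those in between spread their votes over the remaining candidates. The first round therefore finds the two ends of the ability scale, and the runoff only has to tell which end is which. That is a far easier task than deciding the hard issues.

\medskip
\noindent{\bf Theorems~\ref{thm:mirror}, \ref{thm:rate} and~\ref{thm:condorcet} (optimality, informal).}
\begin{enumerate}
\item Among ordered populations whose two ends disagree on every issue, and which are bounded away from the threshold, no procedure based on opinions succeeds on a strictly larger set than the two-round election.
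\item When $k=K$, both terms of the error bound are necessary. The term $k/\sqrt d$ is necessary even for an examiner who knows the correct answers.
\item There is a population that satisfies the jury theorem on which, with large districts in which all citizens stand, every Condorcet-consistent rule yields a legislature that is wrong on half of the issues.
\end{enumerate}

We then allow several topics, with competence vectors spread over a convex body. Call a type a \emph{corner} if it is the favorite type of a positive fraction of the population.

\medskip
\noindent{\bf Theorem~\ref{thm:corners} and Corollary~\ref{cor:corners} (multiple topics, informal).}
Suppose the density is bounded above and below, a corner exists, and $k\to\infty$ with $d\gg k^{2/r}\ln k$, where $r\ge2$ is the number of topics. Then the plurality winner approaches the set of corners, and each corner wins with probability bounded away from zero. In particular, plurality reliably elects the best type exactly when it is the only corner. If there are other corners, runoffs among the leading candidates find any corner that a majority prefers to each of the others.
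\medskip

The condition for plurality places no lower bound on average competence. It says that the mistaken citizens have no common champion. This gives one answer to the question in~\cite{MX} of whether diversity helps.

\subsection{Related Work and Discussions}

The closest work is on the optimal size of an epistemic legislature. Magdon-Ismail and Xia~\cite{MX} take the selection process as an input. Revel, Lin and Halpern~\cite{RLH} assume that the most competent citizens of the whole population can be identified. Goodin and Spiekermann~\cite{GS} ask how much abler representatives must be to make up for their smaller number. Epistemic analyses of liquid democracy also rely on comparisons of competence between voters~\cite{KMP,Gilbert}. Other recent proposals let voters learn their own competence over time~\cite{Karge} or take tests written by their peers~\cite{Manfredi}. Dietrich and Spiekermann~\cite{DS} show that misleading problems put a ceiling on the accuracy of a direct majority. We know of no earlier theorem in which sincere voting under a standard rule passes that ceiling by electing the ablest candidate.

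It is known that competence can be \emph{estimated} from agreement. This is the subject of truth discovery, which goes back to Dawid and Skene~\cite{DawidSkene}. The sign ambiguity that we use in Theorem~\ref{thm:mirror} is standard there, as is its resolution by an assumption on average competence~\cite{KOS}. Shah, Balakrishnan and Wainwright~\cite{SBW} treat monotone models in which all workers are at least as good as chance. Chen et al.~\cite{HND} recover the ability order by a spectral method, with a guarantee for noiseless responses. Meir et al.~\cite{Meir} prove an ``Anna Karenina principle'' that relates a worker's average distance from the others to her error, up to a bias term. Their idea that good workers are alike while bad ones differ is a precursor of our corner condition. Other ways to overrule a mistaken majority ask voters to predict each other's answers~\cite{PSM} or rely on Bayesian strategic voting~\cite{HSTX}. Our results involve no estimator and no extra reports. They describe what existing voting rules do.

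Voting by agreement on binary issues appears in~\cite{AM,MST}, where the aim is to reproduce the preferences of the voters. Preferences given by an inner product are the basis of the directional theory of voting~\cite{RM}. The tendency of plurality and runoff elections to squeeze out central candidates is well known, and is usually counted as a defect~\cite{Merrill,TUK}. Our proofs show that the same effect can select competence. List and Goodin~\cite{LG} observed that plurality over many options benefits when the wrong votes are divided. In their setting one of the options is assumed to be correct and the most likely to be chosen. In ours the options are people, and the concentration of votes has to be derived.

\section{Modeling Elections}

For $u,w\in\mathbb R^d$ we write $\ip uw=\frac1d\sum_ju_jw_j$ and $|u|=\sqrt{\ip uu}$.

\begin{dfn}[Population]
There are $d$ issues with unknown correct answers $y\in\{-1,1\}^d$. Each citizen $i$ has a \emph{type} $w_i\in[-1,1]^d$, drawn independently from a distribution $F$. Her \emph{opinion} $x_{ij}\in\{-1,1\}$ on issue $j$ equals $y_j$ with probability $(1+w_{ij})/2$, which is her \emph{competence} on that issue. Given the types, all opinions are independent.
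\end{dfn}

This is the multi-issue model of~\cite{MX} in the case where a citizen's opinions are independent given her type. Competences on different issues may be correlated under $F$. A procedure is \emph{blind} if it is a function, possibly randomized, of the opinions alone.

\begin{dfn}[Elections]
A district has $K$ citizens, of whom $k$ are chosen by lot as candidates, where $3\le k\le K$. Citizen $i$ \emph{prefers} $c'$ to $c$ if $\ip{x_i}{x_{c'}}>\ip{x_i}{x_c}$, that is, if she agrees with $c'$ on more issues. In the \emph{first round}, each citizen votes for her most preferred candidate other than herself. In a \emph{runoff} between two candidates, each of the other $K-2$ citizens votes for the one she prefers. All ties are broken uniformly at random.
\begin{itemize}
\item The {\bf plurality} election chooses the leader of the first round.
\item The {\bf two-round} election holds a runoff between the two leaders of the first round.
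\item The {\bf $\theta$-quota} election keeps the candidates with at least $\theta K$ votes, and eliminates all but one of them by runoffs between random pairs. If nobody reaches the quota, it chooses the leader.
\end{itemize}
\end{dfn}

When $k=K$, every member of the group is eligible, as in~\cite{MX}. The $n$ citizens are divided into $L$ districts, and each issue is decided by the majority opinion of the $L$ winners. A tie counts as an error. A procedure is \emph{consistent} on a population if, for every $y$, the probability that it decides all $d$ issues correctly tends to $1$ as $n\to\infty$.

The link between types and preferences is the following.

\begin{lem}\label{lem:compare}
Let $i,c,c'$ be distinct citizens, and condition on the types. If $\ip{w_i}{w_{c'}-w_c}\ge\xi\ge0$, then $i$ prefers $c'$ to $c$ with probability at least $1-e^{-d\xi^2/8}$.
\end{lem}
\begin{proof}
The quantity $\ip{x_i}{x_{c'}-x_c}$ is an average of $d$ independent variables in $[-2,2]$. Since $y_j^2=1$, its mean is $\ip{w_i}{w_{c'}-w_c}$. Apply Hoeffding's inequality.
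\end{proof}

\section{Elections with One Dimension of Ability}

In this section abler citizens are more competent on every issue, but the issues may differ both in difficulty and in how much ability matters for them.

\begin{dfn}[Ordered population]\label{dfn:ordered}
A population is \emph{ordered}, with curve $v:[0,1]\to[-1,1]^d$ and slack $\sigma\ge0$, if each citizen has an \emph{ability} $a_i$ that is uniform on $[0,1]$, the pairs $(a_i,w_i)$ are i.i.d., and $|w_{ij}-v_j(a_i)|\le\sigma$ for all $j$. For $0<\kappa\le1$, it is \emph{$\kappa$-regular} if $v$ is twice continuously differentiable and, for all $a,b\in[0,1]$ and all $j$,
\begin{align}
&0\le v_j'(a)\le1/\kappa,\qquad |v_j''(a)|\le1/\kappa,\qquad \ip{v'(a)}{v'(b)}\ge\kappa,\label{eq:smooth}\\
&\ip{v(1)}{v'(a)}\ge\kappa,\qquad \ip{v(0)}{v'(a)}\le-\kappa.\label{eq:ends}
\end{align}
The \emph{margin} of the population is
\[
\Delta=\ip{v(\tfrac12)}{v(1)-v(0)}.
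\]
\end{dfn}

Ability is measured by rank, so $v(\frac12)$ describes the median citizen. Condition~\eqref{eq:ends} says that, in a weighted average over the issues, the ablest citizens are better than chance and the least able are worse. Any smooth curve with $v_j'>0$ and $v_j(0)<0<v_j(1)$ for all $j$ is $\kappa$-regular for some $\kappa$. The slack allows small, arbitrary departures from the one-dimensional model.

The margin is positive exactly when the median citizen's average competence exceeds $\frac12$, with each issue weighted by the range of competence on it.

\begin{ex}[Rasch model]\label{ex:rasch}
Let the competence on issue $j$ be $a/(a+(1-a)e^{\beta_j})$, where the difficulties satisfy $|\beta_j|\le3$. This is the Rasch model~\cite{Rasch} with logistically distributed abilities. It is $\kappa$-regular for an absolute constant $\kappa$, and all issues have the same weight in $\Delta$. A large referendum is wrong on every issue with $\beta_j>0$.

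Let $\beta_j=0.1$ on $90\%$ of the issues and $\beta_j=-3$ on the rest. The median citizen has competence about $0.475$ on the first kind and $0.953$ on the second, for an average of $0.523$. So $\Delta>0$, although the referendum is wrong on $90\%$ of the issues.\hfill$\blacksquare$
\end{ex}

\subsection{A Jury Theorem for Two-Round Elections}

\begin{thm}[Jury theorem for elections]\label{thm:main}
For every $\kappa\in(0,1]$ there are constants $C,\gamma>0$ such that the following holds for every $\kappa$-regular ordered population and all $K\ge k\ge3$. Let
\[
\varepsilon=4e^{-\gamma k}+Ck\,(\sigma+d^{-1/2}).
\]
\begin{enumerate}
\item[(i)] If $\Delta\ge\kappa$, the two-round election chooses the ablest candidate with probability at least $1-\varepsilon$.
\item[(ii)] If $\Delta\le-\kappa$, it chooses the least able candidate with probability at least $1-\varepsilon$.
\end{enumerate}
\end{thm}

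When $\sigma=0$ and $k=K$, the ablest candidate is the one chosen by the \textsc{max-sum} process.

The idea of the proof is that a candidate in the middle of the scale has close competitors on both sides. She keeps only those voters who want neither a slightly abler nor a slightly less able candidate, and there are few of them. The two extreme candidates have competitors on one side only.

\begin{proof}
We prove (i) first. Put
\[
q=\kappa^3/2,\qquad \delta=\kappa q/16,\qquad \eta=\kappa\delta/4\le q/64,\qquad\gamma=\eta^2/8,\qquad\omega=\sigma+d^{-1/2}.
\]
We may assume that $k\ge8/\eta$, because otherwise $\varepsilon>1$. In particular $2\le\eta K/4$.

Define $g(b,a)=\ip{v(b)}{v'(a)}$. This is the rate at which the expected agreement with a voter of ability $b$ grows with the ability $a$ of the candidate. By~\eqref{eq:smooth},
\begin{equation}\label{eq:g}
\kappa\le\partial_bg\le\kappa^{-2},\qquad|\partial_ag|\le1/\kappa .
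\end{equation}
Together with~\eqref{eq:ends}, this gives, for all $a$,
\begin{equation}\label{eq:blocs}
g(b,a)\ge\kappa/2>\delta\ \text{ if } b\ge1-q,\qquad g(b,a)\le-\kappa/2<-\delta\ \text{ if } b\le q.
\end{equation}

Let $\psi(\xi)=\exp(-d\max(\xi-4\sigma,0)^2/8)$. Replacing the types by the corresponding points of the curve changes $\ip{w_i}{w_{c'}-w_c}$ by at most $4\sigma$. So by Lemma~\ref{lem:compare}, for distinct $i,c,c'$ and given the abilities,
\begin{equation}\label{eq:psi}
\ip{v(a_i)}{v(a_{c'})-v(a_c)}\ge\xi\quad\Longrightarrow\quad\Prob[i\text{ does not prefer }c'\text{ to }c]\le\psi(\xi).
\end{equation}
The function $\psi$ is non-increasing and $\int_0^\infty\psi=4\sigma+\sqrt{2\pi/d}\le4\omega$. Hence also $\psi(\xi)\le4\omega/\xi$ for $\xi>0$.

Let $E$ be the event that, for every interval $I\subseteq[0,1]$, the fraction of candidates and the fraction of citizens with ability in $I$ are both within $\eta/2$ of the length of $I$. The Dvoretzky--Kiefer--Wolfowitz inequality~\cite{Massart} says that the empirical distribution function of $m$ independent samples is uniformly within $\xi$ of the true one, except with probability $2e^{-2m\xi^2}$. Taking $\xi=\eta/4$ gives $\Prob[E^c]\le4e^{-\gamma k}$.

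Let $T$ and $B$ be the ablest and the least able candidate. On $E$, every interval of length $\eta$ contains at least four candidates, so $a_T\ge1-\eta$ and $a_B\le\eta$. Say that a citizen $i\notin\{T,B\}$ \emph{strays} if her first-round vote goes to a candidate $c$ such that
\[
c\ne T\text{ and }g(a_i,a_c)>\delta,\qquad\text{or}\qquad c\ne B\text{ and }g(a_i,a_c)<-\delta.
\]

\begin{lem}[Few citizens stray]\label{lem:stray}
The probability that $E$ holds and more than $qK/8$ citizens stray is at most $256\,k\omega/(q\delta\eta)$.
\end{lem}
\begin{proof}
Fix abilities in $E$, a citizen $i\notin\{T,B\}$, and a candidate $c\notin\{i,T\}$ with $g(a_i,a_c)>\delta$. If $a_T-a_c\le2\eta$, let $c'=T$. Otherwise let $c'\ne i$ be a candidate with ability in $[a_c+\eta,a_c+2\eta]$. By~\eqref{eq:g}, we have $g(a_i,a)\ge\delta-2\eta/\kappa=\delta/2$ for $a\in[a_c,a_{c'}]$. Therefore
\[
\ip{v(a_i)}{v(a_{c'})-v(a_c)}=\int_{a_c}^{a_{c'}}g(a_i,a)\,da\ \ge\ \frac\delta2\min(\eta,\,a_T-a_c).
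\]
By~\eqref{eq:psi}, $i$ votes for $c$ with probability at most $\psi(\delta\eta/2)+\psi(\delta(a_T-a_c)/2)$. The case $g(a_i,a_c)<-\delta$ is symmetric. So $i$ strays with probability at most
\[
Z=2k\,\psi(\delta\eta/2)+\sum_{c\ne T}\psi\big(\delta(a_T-a_c)/2\big)+\sum_{c\ne B}\psi\big(\delta(a_c-a_B)/2\big).
\]
The first term is at most $16k\omega/(\delta\eta)$. Without conditioning on $E$, each of the two sums has expectation
\[
k(k-1)\int_0^1a^{k-2}\int_0^a\psi(\delta\xi/2)\,d\xi\,da\ \le\ \frac{8k\omega}{\delta}.
\]
Thus $\Exp[Z]\le32k\omega/(\delta\eta)$, and Markov's inequality gives the claim.
\end{proof}

\begin{lem}[The extremes reach the runoff]\label{lem:finalists}
If $E$ holds and at most $qK/8$ citizens stray, then $T$ and $B$ are the two leaders of the first round.
\end{lem}
\begin{proof}
Consider a candidate $c\notin\{T,B\}$. Each of her voters is $T$, or is $B$, or strays, or has an ability $b$ with $|g(b,a_c)|\le\delta$. By~\eqref{eq:g}, these values of $b$ lie in an interval of length at most $2\delta/\kappa=q/8$. So the number of votes for $c$ is at most
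\[
2+qK/8+(q/8+\eta/2)K<qK/2.
\]
By~\eqref{eq:blocs}, a citizen other than $T$ and $B$ who has ability at least $1-q$ either strays or votes for $T$. So the number of votes for $T$ is at least $(q-\eta/2)K-2-qK/8>qK/2$. The same holds for $B$.
\end{proof}

It remains to analyze the runoff. Let $D(b)=\ip{v(b)}{v(a_T)-v(a_B)}$. The coordinates of $v(a_T)-v(a_B)$ lie in $[0,2]$, so $D$ is non-decreasing. They are also within $2\eta/\kappa$ of the coordinates of $v(1)-v(0)$. Hence, for every $b\ge\frac12-\frac q4$,
\[
D(b)\ \ge\ D(\tfrac12-\tfrac q4)\ \ge\ \Delta-\frac{2\eta}\kappa-\frac{q}{2\kappa}\ \ge\ \frac\kappa2 .
\]
On $E$, at least $(\frac12+\frac q4-\frac\eta2)K-2$ citizens other than $T$ and $B$ have such an ability. By~\eqref{eq:psi} and Markov's inequality, all but $qK/8$ of them prefer $T$ to $B$, except with probability $8\psi(\kappa/2)/q\le64\omega/(q\kappa)$. In that case at least $(\frac12+\frac q8-\frac{3\eta}4)K>K/2$ citizens prefer $T$. A union bound over this exceptional event, the event of Lemma~\ref{lem:stray} and $E^c$ proves (i).

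For (ii), replace $y$ by $-y$, each type $w_i$ by $-w_i$, and each ability $a_i$ by $1-a_i$. The law of the opinions does not change. The new curve is $-v(1-a)$, which is $\kappa$-regular and has margin $-\Delta$. Now apply (i).
\end{proof}

\begin{coro}[Districts of constant size are consistent]\label{cor:main}
For every $\kappa\in(0,1]$ there are constants $k$, $d_0$ and $\sigma_0>0$ with the following property. Consider a $\kappa$-regular ordered population with $d\ge d_0$ and $\sigma\le\sigma_0$, and $L$ districts, each of which has at least $k$ citizens and holds a two-round election among $k$ candidates.

If $\Delta\ge\kappa$ and $v_j(1)\ge\kappa$ for all $j$, then all $d$ issues are decided correctly with probability at least $1-de^{-\kappa^2L/8}$. If $\Delta\le-\kappa$ and $v_j(0)\le-\kappa$ for all $j$, then all are decided incorrectly with at least that probability. One may take $L=\lfloor n/k\rfloor$.
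\end{coro}
\begin{proof}
Consider the first case. Since $\Exp[1-a_T]=1/(k+1)$, Theorem~\ref{thm:main} shows that the winner of a district is right on issue $j$ with probability at least
\[
\frac12+\frac12\Big(\kappa-\frac1{\kappa(k+1)}-\sigma\Big)-\varepsilon .
\]
Choose $k$, and then $d_0$ and $\sigma_0$, so that this is at least $\frac12+\frac\kappa4$. The districts are independent, so by Hoeffding's inequality issue $j$ is decided incorrectly with probability at most $e^{-\kappa^2L/8}$. Take a union bound over $j$. The second case is symmetric.
\end{proof}

\subsection{Optimality Among Blind Procedures}

One might hope for a blind procedure that keeps the first half of Corollary~\ref{cor:main} and avoids the second. Let $\mathcal P_\kappa$ be the class of $\kappa$-regular ordered populations with $\sigma=0$, $d\ge d_0$, $|\Delta|\ge\kappa$, and $v_j(0)\le-\kappa<\kappa\le v_j(1)$ for all $j$. By the corollary, two-round elections are consistent on exactly those members of $\mathcal P_\kappa$ that have $\Delta>0$.

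\begin{thm}[The domain cannot be enlarged]\label{thm:mirror}
A blind procedure that is consistent on every member of $\mathcal P_\kappa$ with $\Delta>0$ is consistent on no other member of $\mathcal P_\kappa$.
\end{thm}
\begin{proof}
Define the \emph{mirror} of a population by replacing each type $w$ with $-w$. The opinions of a population under the answers $y$ have the same law as those of its mirror under $-y$. A decision that is right in one case is wrong in the other, so no blind procedure is consistent on both. Mirroring maps $\mathcal P_\kappa$ to itself and changes the sign of $\Delta$.
\end{proof}

The same argument applies to the opening example of~\cite{MX}, in which competence is uniform on $[0,0.99]$. Its mirror has competence uniform on $[0.01,1]$, where the referendum is right. A blind procedure can rescue the first population only by failing on the second. It also follows that elections do not dominate referendums. If the issues are identical and the median competence is below $\frac12$ while the mean is above it, then the referendum is right and the election is wrong.

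Next we show that both terms in the bound of Theorem~\ref{thm:main} are needed.

\begin{thm}[The rate cannot be improved]\label{thm:rate}
For every $d$ there is a $\frac18$-regular ordered population with $\sigma=0$ and $\Delta=\frac18$ such that, for all $K\ge3$, the following hold.
\begin{enumerate}
\item[(i)] For some $y$, any given blind process fails to choose the ablest of $K$ citizens with probability at least $\frac12\cdot3^{-K}$.
\item[(ii)] Any process that sees the opinions and $y$ fails with probability at least $\frac1{32}\min(1,K/\sqrt d)$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $v_j(a)=a+\frac12a(1-a)-\frac12$ for all $j$. Then $v_j'\in[\frac12,\frac32]$, and the regularity conditions and the value of $\Delta$ are immediate.

(i) Compare $y=(1,\dots,1)$ with $y=(-1,\dots,-1)$. Let $m_i$ be the mean of citizen $i$'s opinions given her type. In the first case $m_i$ has a density $f$ on $[-\frac12,\frac12]$ with values in $[\frac23,2]$. In the second its density is $f(-m)\ge f(m)/3$. Given the $m_i$, the opinions have the same law in both cases. Choosing the citizen with the largest $m_i$ is a success in the first case and a failure in the second. If this has probability at least $\frac12$ in the first case, then it has probability at least $\frac12\cdot3^{-K}$ in the second.

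(ii) Tell the process who the two ablest citizens are, their two abilities, and the abilities of all the others. Withhold only which of the two has which ability. Two equally likely hypotheses remain. Let $G$ be the gap between the two abilities. The two competences lie in $[\frac14,\frac34]$ and differ by at most $\frac34G$. The relative entropy between Bernoulli variables with means $p$ and $p'$ is at most $(p-p')^2/(p'(1-p'))$, so the relative entropy between the two hypotheses is at most $6dG^2$. If $G\le1/(4\sqrt d)$, Pinsker's inequality bounds their total variation distance by $\sqrt{3d}\,G<\frac12$, and the process fails with probability at least $\frac14$. Finally, $\Prob[G\le\xi]=1-(1-\xi)^K\ge\frac12\min(1,K\xi)$.
\end{proof}

\subsection{Condorcet-Consistent Elections Can Fail}

A rule is \emph{Condorcet-consistent} if it elects a candidate who would win a runoff against each of the others, whenever there is one. Such a rule is faithful to the median voter, and so it inherits her errors.

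\begin{ex}\label{ex:condorcet}
Write $t=2a-1$ and let $d$ be even and $\sigma=0$. On half of the issues let $v_j=\frac12\big(t+\frac1{30}+\frac{1-t^2}3\big)$. On the other half, which we call hard, let $v_j=\frac12\big(t+\frac1{30}-\frac{1-t^2}3\big)$. This curve satisfies the conditions in the first case of Corollary~\ref{cor:main}, with $\kappa=\Delta=\frac1{60}$. The inner product of the types at positions $s$ and $t$ is
\[
A(s,t)=\tfrac14\big(s+\tfrac1{30}\big)\big(t+\tfrac1{30}\big)+\tfrac1{36}(1-s^2)(1-t^2).
\]
About $41\%$ of the citizens have the favorite position $t=1$, about $38\%$ have $t=-1$, and the favorites of the rest are spread in between. The median citizen, at $s=0$, has the unique favorite $t=0.15$. Competence there is below $0.47$ on the hard issues.\hfill$\blacksquare$
\end{ex}

\begin{thm}\label{thm:condorcet}
In Example~\ref{ex:condorcet}, let $k=K$ be odd and sufficiently large, and let $d$ be sufficiently large given $K$. Under any Condorcet-consistent rule, the legislature is wrong on every hard issue with probability tending to $1$ as $L\to\infty$.
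\end{thm}
\begin{proof}
We use the median voter argument for single-crossing preferences~\cite{GansSmart}. Suppose first that preferences are given by $A$. Write $K=2m+1$. Let $i$ be the citizen with the $m$-th lowest ability, and let $c^*$ be her favorite among the others, which is almost surely unique. As $K\to\infty$, we have $t_i\to0$ and $t_{c^*}\to0.15$ in probability. For every $c$, the difference $A(s,t_{c^*})-A(s,t_c)$ is monotone in $s$, because all $v_j$ are increasing. The following two statements therefore hold for all $c\ne c^*$ with probability tending to $1$.

If $t_c\ge0.1$, then $c$ and $c^*$ are both abler than $i$. So $i$ is the median of the $2m-1$ voters in their runoff. She prefers $c^*$, and so does everyone on one side of her. Hence $c^*$ wins.

If $t_c<0.1$, then $A(0,0.15)-A(0,t_c)\ge0.05^2/36$. By continuity there is a constant $s_0>0$, independent of $c$, such that every position $s\in[-s_0,s_0]$ prefers $c^*$. By monotonicity, so does every position in $[-s_0,1]$ or every position in $[-1,s_0]$. Each of these intervals contains a majority of the voters, so $c^*$ wins again.

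For fixed $K$ and $d\to\infty$, Lemma~\ref{lem:compare} shows that the actual preferences agree with $A$ with probability tending to $1$. Since $c^*$ is determined by the types, the winner is right on any given hard issue with probability below $0.48$ once $K$ and then $d$ are large. The law of large numbers completes the proof.
\end{proof}

\section{Elections with Multiple Topics}

We now drop the ordering of the citizens. There are $r\ge2$ topics with $d/r$ issues each, and a citizen has the same competence on all issues of a topic. A type is then a vector in $[-1,1]^r$, the inner product is the average over the topics, and $|b|\le1$ for every type $b$.

Throughout this section, $F$ is a fixed distribution on a convex body $H\subseteq[-1,1]^r$, with a density that lies between two positive constants on $H$. We study any sequence of districts with
\begin{equation}\label{eq:limit}
k\to\infty,\qquad K\ge k,\qquad \frac{d}{k^{2/r}\ln k}\to\infty .
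\end{equation}
``With high probability'' means with probability tending to $1$ along the sequence. The \emph{share} of a candidate is her fraction of the first-round votes.

\begin{dfn}[Corner]
Let $h(b)=\max_{u\in H}\ip bu$. The \emph{following} of a type $z\in H$ is $N(z)=\{b\in\mathbb R^r:\ip bz=h(b)\}$. The type $z$ is a \emph{corner} if $F(N(z))>0$.
\end{dfn}

The set $N(z)$ is the normal cone of $H$ at $z$, so interior points and smooth boundary points are not corners. The followings of two distinct types meet within a hyperplane. Therefore the set
\[
\Cor_\theta=\{z\in H:F(N(z))\ge\theta/2\}
\]
is finite for every $\theta>0$.

\subsection{Plurality Elects the Corners}

\begin{thm}\label{thm:corners}
Assume~\eqref{eq:limit}, and suppose that there is at least one corner. Let $W$ be the type of the winner.
\begin{enumerate}
\item[(i)] Under plurality, the distance from $W$ to the set of corners tends to $0$ in probability.
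\item[(ii)] Under plurality, for every corner $z$ there is $p_z>0$ such that $\liminf\Prob[|W-z|<\rho]\ge p_z$ for all $\rho>0$.
\item[(iii)] Suppose that a corner $z$ satisfies $F\{b:\ip b{z-z'}>0\}>\frac12$ for every other corner $z'$. Then for every $\varepsilon>0$ there is $\theta>0$ such that the $\theta$-quota election has $\liminf\Prob[|W-z|<\rho]\ge1-\varepsilon$ for all $\rho>0$.
\end{enumerate}
\end{thm}

In one dimension all the followers of an end of the scale vote for the same person. Here the followers of a corner may split their votes among several candidates near it. The number of such candidates stays bounded in probability, which gives (i) and (iii). It is large with a small positive probability, which gives (ii).

\begin{proof}
Put $s=k^{-1/r}$ and $\tau=\sqrt{24\ln k/d}$, so that $\tau=o(s)$. Call a citizen of type $b$ \emph{accurate} if, for any two candidates other than herself whose types satisfy $\ip b{u'-u}\ge\tau$, she prefers the one of type $u'$. By Lemma~\ref{lem:compare}, a citizen fails to be accurate with probability at most $k^2e^{-d\tau^2/8}=1/k$.

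We use three facts that hold with high probability. All but $o(K)$ citizens are accurate, by Markov's inequality. The fraction of citizens with type in any fixed Borel set is within $o(1)$ of its $F$-measure. For fixed $\delta>0$, every point of $H$ has at least two candidates within distance $\delta$, by compactness.

We also note that a ball of radius $\xi\le1$ around $z\in H$ has $F$-measure $\Theta(\xi^r)$. The lower bound holds because $H$ has diameter at most $2$, so the ball contains $z+\frac\xi2(H-z)\subseteq H$.

\begin{lem}[Only corners get large shares]\label{lem:squeeze}
\leavevmode
\begin{enumerate}
\item[(a)] For every $z\in H$ and $\beta>0$ there is $\delta>0$ such that, with high probability, at most $\beta K$ citizens with types outside $N(z)$ vote for candidates within $\delta$ of $z$.
\item[(b)] For all $\theta,\rho>0$, with high probability every candidate with share at least $\theta$ is at distance less than $\rho$ from $\Cor_\theta$.
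\end{enumerate}
\end{lem}
\begin{proof}
(a) The sets $U_\delta=\{b:\ip bz\ge h(b)-3\delta\}$ decrease to $N(z)$ as $\delta\downarrow0$. Choose $\delta$ with $F(U_\delta\setminus N(z))<\beta$. For a citizen of type $b$, some candidate other than herself has a type $u'$ with $\ip b{u'}\ge h(b)-\delta$. If the citizen is accurate and votes for a type $u$ within $\delta$ of $z$, then
\[
\ip bz\ge\ip bu-\delta\ge h(b)-2\delta-\tau .
\]
So $b\in U_\delta$ once $\tau\le\delta$.

(b) The set of points of $H$ at distance at least $\rho$ from $\Cor_\theta$ is compact. Apply (a) to each of its points with $\beta=\theta/4$, and cover the set by finitely many of the resulting balls. A candidate in one of these balls has share at most $\theta/2+\theta/4+o(1)$.
\end{proof}

For a corner $z$ and $0<\lambda\le1$, define the set of its \emph{firm followers} by
\[
S_\lambda(z)=\{b:\ip b{z-u}\ge\lambda|z-u|\text{ for all }u\in H\}\subseteq N(z).
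\]
If the closed ball of radius $\lambda$ around $b$ lies in $N(z)$, then $b\in S_\lambda(z)$. The boundary of the convex set $N(z)$ has measure zero, so $F(S_\lambda(z))\to F(N(z))$ as $\lambda\to0$. Every $b\in S_\lambda(z)$ has $|b|\ge\lambda$.

\begin{lem}[Every corner gets a large share]\label{lem:lump}
For every corner $z$ and $\varepsilon>0$ there is $\theta>0$ such that, with probability at least $1-\varepsilon-o(1)$, some candidate within $O(s)$ of $z$ has share at least $\theta$.
\end{lem}
\begin{proof}
Choose $\lambda$ with $F(S_\lambda(z))>0$. The number of candidates within $Ms$ of $z$ is binomial with mean $\Theta(M^r)$. Choose the constant $M$ so that, for large $k$, this number is at least two with probability at least $1-\varepsilon/2$. On this event every firm follower $b$ has a candidate other than herself with $\ip b{z-u}\le Ms$. Every candidate farther than $2Ms/\lambda$ from $z$ has $\ip b{z-u}>2Ms$. Since $\tau=o(s)$, all accurate firm followers vote for candidates within $2Ms/\lambda$ of $z$.

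The expected number of these candidates is bounded independently of $k$. So there is a constant $J$ such that there are at most $J$ of them with probability at least $1-\varepsilon/2$. Take $\theta=F(S_\lambda(z))/(2J)$.
\end{proof}

\noindent\emph{Proof of (i).} Fix $\varepsilon,\rho>0$ and apply Lemma~\ref{lem:lump} to any corner. With probability at least $1-\varepsilon-o(1)$ the winner has share at least $\theta$. By Lemma~\ref{lem:squeeze}(b) she is then within $\rho$ of a corner.

\medskip
\noindent\emph{Proof of (iii).} Take $\theta$ from Lemma~\ref{lem:lump} for $z$. Since $\Cor_\theta$ is finite, we may assume $\rho$ so small that $F\{b:\ip b{z-z'}\ge3\rho\}>\frac12$ for all $z'\in\Cor_\theta\setminus\{z\}$. An accurate citizen in this set prefers any other candidate within $\rho$ of $z$ to any other candidate within $\rho$ of $z'$. So, with high probability, candidates of the first kind win all runoffs against candidates of the second kind. By the two lemmas, with probability at least $1-\varepsilon-o(1)$, all who reach the quota are within $\rho$ of $\Cor_\theta$ and one of them is within $\rho$ of $z$. The last survivor is then within $\rho$ of $z$.

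\medskip
\noindent\emph{Proof of (ii).} We describe a placement of the candidates under which the followers of $z$ unite and those of the other large corners split. Let $\theta=F(N(z))/4$. Choose $\lambda$ so that $F(N(z')\setminus S_\lambda(z'))<\theta/4$ for all $z'\in\Cor_\theta$. Since $r\ge2$ and the density is bounded, there is $\zeta\in(0,1)$ such that
\begin{equation}\label{eq:cap}
F\{b:\ip b\nu\ge(1-4\zeta)|b|\}<\theta/4\qquad\text{for every unit vector }\nu.
\end{equation}
Choose distinct unit vectors $\nu_1,\dots,\nu_m$ with $\max_l\ip b{\nu_l}\ge(1-\zeta)|b|$ for all $b$. Fix a closed ball inside $H$, with center $u_0$ and radius $2R$. For $z'\in\Cor_\theta\setminus\{z\}$, the \emph{cells} of $z'$ are the $m$ balls with centers
\[
z'+s(u_0+R\nu_l-z'),\qquad l=1,\dots,m,
\]
and radius $sR\zeta'$, where the constant $\zeta'\in(0,\zeta]$ is small enough to make them disjoint. The cells lie in $z'+s(H-z')\subseteq H$, and hence within $2s$ of $z'$. The corner $z$ has a single cell, the part of $H$ within $2s$ of $z$.

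Let $\mathcal G$ be the event that every cell contains exactly one candidate, and that no other candidate is within $3s/\lambda$ of $\Cor_\theta$. The number $m'$ of cells is a constant. There are constants $\alpha,\Lambda>0$ such that each cell has measure at least $\alpha/k$ and the $3s/\lambda$-neighborhood of $\Cor_\theta$ has measure at most $\Lambda/k$. So for large $k$,
\[
\Prob[\mathcal G]\ \ge\ k(k-1)\cdots(k-m'+1)\Big(\frac\alpha k\Big)^{m'}\Big(1-\frac\Lambda k\Big)^k\ \longrightarrow\ \alpha^{m'}e^{-\Lambda}=:p_z>0 .
\]

Suppose that $\mathcal G$ holds, and disregard the votes cast by the $m'$ candidates in the cells. As in Lemma~\ref{lem:lump}, every accurate firm follower of a corner in $\Cor_\theta$ votes for a candidate in one of the cells of that corner. So the candidate in the cell of $z$ has share at least $4\theta-\theta/4-o(1)>\theta$.

Now let $z'\in\Cor_\theta\setminus\{z\}$, and suppose that an accurate firm follower $b$ of $z'$ votes for the candidate in cell $l$. Then, for every $l'$ and for large $k$,
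\[
sR\ip b{\nu_{l'}-\nu_l}\ \le\ \tau+2sR\zeta|b|\ \le\ 3sR\zeta|b|,
\]
where we used $|b|\ge\lambda$ and $\tau=o(s)$. Thus $\ip b{\nu_l}\ge(1-4\zeta)|b|$. By~\eqref{eq:cap}, no candidate gets a share of more than $\theta/4+o(1)$ from the firm followers of $z'$. The remaining followers of $z'$ contribute at most $\theta/4+o(1)$. By Lemma~\ref{lem:squeeze}(a), all other citizens contribute at most $\theta/4$ to candidates within some fixed distance $\delta$ of $z'$. So none of these candidates has share $\theta$.

The winner has share more than $\theta$. By Lemma~\ref{lem:squeeze}(b), for every sufficiently small $\rho$ she is therefore within $\rho$ of $z$. This holds on $\mathcal G$ outside an event of probability $o(1)$, which proves (ii).
\end{proof}

\subsection{Consistency Without a Competent Majority}

Suppose that $H$ has a \emph{best type} $z^*$: its coordinates are positive, and $z^*\ge u$ in every coordinate for all $u\in H$. Such a type is what makes the \textsc{max-sum} process consistent for independent issues in~\cite{MX}. It is a corner, because $N(z^*)$ contains every type with nonnegative coordinates.

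\begin{coro}\label{cor:corners}
Suppose that $H$ has a best type $z^*$.
\begin{enumerate}
\item[(i)] Under~\eqref{eq:limit}, the type of the plurality winner converges to $z^*$ in probability if and only if $z^*$ is the only corner.
\item[(ii)] If $z^*$ is the only corner, there are constants $k$, $d_0$ and $\gamma>0$, depending only on $F$, such that the following holds for $d\ge d_0$. Plurality elections among $k$ candidates, in $L$ districts of any sizes at least $k$, decide all issues correctly with probability at least $1-de^{-\gamma L}$.
\item[(iii)] If $F\{b:\ip b{z^*-z}>0\}>\frac12$ for every corner $z\ne z^*$, then the conclusion of (ii) holds for $\theta$-quota elections with a suitable constant $\theta$.
\end{enumerate}
\end{coro}
\begin{proof}
Part (i) follows from parts (i) and (ii) of Theorem~\ref{thm:corners}.

For (ii) and (iii), let $\mu>0$ be the least coordinate of $z^*$. In case (iii) take $\theta$ from Theorem~\ref{thm:corners}(iii) with $\varepsilon=\mu/8$. The election treats the issues of a topic symmetrically. So the probability that the winner is right on an issue equals the expected fraction of that topic's issues on which she is right. By Hoeffding's inequality and~\eqref{eq:limit}, with high probability this fraction is within $o(1)$ of the competence for every candidate and topic. By Theorem~\ref{thm:corners}, the winner is thus right on each issue with probability at least $\frac12+\frac\mu2-\frac\mu8-o(1)$.

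This holds along every sequence that satisfies~\eqref{eq:limit}. Hence there is a $k$ for which the probability is at least $\frac12+\frac\mu4$ whenever $K\ge k$ and $d\ge k^2$. Conclude as in Corollary~\ref{cor:main}, with $\gamma=\mu^2/8$.
\end{proof}

\begin{ex}[Diverse errors]
Let $r=2$, and let $H$ be the convex hull of the point $z^*=(0.2,0.2)$ and the disc inscribed in the square $[-1,-0.8]^2$. Choose a density that puts $99\%$ of the citizens in the disc. These citizens have competence at most $0.1$ on every issue, and nobody has competence above $0.6$. A large referendum is wrong on every issue. But the boundary of $H$ is smooth except at $z^*$. So, with enough candidates, issues and districts, plurality elections are right on every issue.\hfill$\blacksquare$
\end{ex}

\begin{ex}[Independent topics]
Let $H$ be a box with the origin in its interior. This is the case, for instance, when competences on the topics are independent and uniform on intervals around $\frac12$. All $2^r$ vertices are corners. By Theorem~\ref{thm:corners}(ii), plurality elects a candidate close to the worst type with probability bounded away from zero.\hfill$\blacksquare$
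\end{ex}

\section{Summary and Future Work}

We have shown that the selection of competent representatives, which earlier models assume, can result from citizens voting for those they agree with. In regular populations ordered by ability, two-round elections find the ablest candidate when the median citizen is better than chance on average, and their error is optimal up to constants when all citizens stand. With several topics, plurality finds the best type exactly when no other type has a following. Both results come from the splitting of votes that these rules are often criticized for, and Condorcet-consistent rules do not share the guarantee. The same splitting is harmful when the conditions fail, since it can then elect the worst candidate.

Our results assume sincere voters, candidates drawn by lot who state their true opinions, and many issues relative to the number of candidates. We have not optimized the constants, and those given by the proofs are large. How much of the effect survives when voters abandon hopeless candidates, or when candidates choose whether to run and what to say? How many candidates and issues are needed in realistic populations? It would also be useful to characterize all voting rules for which Theorem~\ref{thm:main} holds.

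\end{document}
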